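\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}
\newcommand{\X}{\mathcal X}
\newcommand{\1}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Mis}{\textnormal{\textsc{MisErr}}}
\newcommand{\Abs}{\textnormal{\textsc{AbsErr}}}
\newcommand{\flip}{\textnormal{\textsc{FlipERM}}}

\title{How Much May an Adaptive Adversary See?\\ Exact Rates for Sequential Prediction with Abstentions}
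\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sequential prediction when an adversary injects correctly labeled instances into an i.i.d.\ stream from an unknown distribution, and the learner may abstain at no cost on injected rounds. For general VC classes, known guarantees require an oblivious adversary. We show that every VC class is learnable against adaptive adversaries as soon as a small part of the clean data escapes their view. Suppose that the adversary sees all labels and all outputs of the learner, and sees each clean instance except with probability $\kappa$. For VC dimension $d\ge2$ and $T\ge d$ rounds, the optimal worst-case number of errors is, up to universal constants,
\[
\min\Big\{T,\ \kappa^{-1}\sqrt{dT\log(e+\kappa^2T/d)}\Big\}.
\]
Thus an adversary who reads $99\%$ of the clean data costs a factor $\Theta(\sqrt{\log(eT/d)})$ more than an oblivious one, and sublinear error is possible exactly when $\kappa\gg\sqrt{d/T}$. The optimal algorithm makes two calls per round to an empirical risk minimizer. We also give nearly tight rates for adversaries who see the clean data with a delay, and for censored feedback. The lower bound combines a fingerprinting attack with a Ramsey theorem for finite structures.
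\end{abstract}

\section{Introduction}

In online prediction, a learner receives instances one at a time and guesses each label before seeing it. On i.i.d.\ instances, a function class can be learned whenever its VC dimension is finite \cite{VC71,HLW94}. On arbitrary instances it must have finite Littlestone dimension \cite{Lit88}, a condition that thresholds on the line already violate.

Goel, Hanneke, Moran and Shetty \cite{GHMS23} proposed a model between these two. An adversary inserts any number of correctly labeled instances into a stream drawn from a distribution $\mu$. The learner may abstain. It pays for every wrong prediction, but only for those abstentions that fall on clean instances. They showed that all VC classes are learnable in this model if $\mu$ is known.

\paragraph{Distribution-free learning and adaptive adversaries.}
When $\mu$ is unknown, existing results restrict either the adversary or the class. Against \emph{oblivious} adversaries, who fix all injections in advance, Yu and Blanchard \cite{YB26} obtained total error $\tilde O(d^2T^{3/4})$ for every class of VC dimension $d$. Edelman and Goel \cite{EG26} proved a lower bound of $\Omega(\sqrt T)$. Blanchard, Edelman, Goel, Narayanan and Yu \cite{BEGNY26} then found the optimal oblivious rate $\Theta(\sqrt{dT})$, along with the full tradeoff between mistakes and abstentions.

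Against \emph{adaptive} adversaries, the known guarantees need more than finite VC dimension. They cover VC dimension one and rectangles \cite{GHMS23}, and classes with bounded reduction dimension \cite{YB26,BEGNY26}, bounded inference or certificate dimension \cite{EG26}, or small and simple bracketings \cite{Mon26}. Yu and Blanchard asked whether error $\mathrm{poly}(d)\,T^{1-\Omega(1)}$ is achievable for all VC classes against adaptive adversaries.

An adaptive adversary has two sources of information: the responses of the learner, and the clean instances. An attacker of a deployed classifier usually has the first, but sees only some of the inputs of other users, or sees them late. For general VC classes, the results above do not allow the adversary to use either source. We therefore ask:
\begin{quote}
\emph{How much may an adaptive adversary see if every VC class is to remain learnable, and what is the optimal error?}
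\end{quote}

\paragraph{Our contributions.}
We let the adversary see every label and every response, and each clean instance except with probability $\kappa$. The learner does not know which instances were missed. The case $\kappa=0$ is the adaptive adversary of \cite{YB26}.

Our main result is the minimax total error in this model, up to universal constants, for all $\kappa\in[0,1]$ and $2\le d\le T$ (Table~\ref{tab}). For every fixed $\kappa>0$ it is $\Theta(\sqrt{dT\log(eT/d)})$, with no assumption on the class beyond its VC dimension. The guarantee sought by Yu and Blanchard holds whenever $\kappa\ge T^{-1/2+\Omega(1)}$. It fails, already for $d=2$, whenever $\kappa=O(T^{-1/2})$. In particular it fails at $\kappa=0$, so some limit on the adversary's view is necessary.

The upper bound is attained by a short algorithm, \flip, which makes two calls to an empirical risk minimization (ERM) oracle per round. In comparison, the algorithms of \cite{YB26,BEGNY26} enumerate shattered sets or large families of experts.

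We also show that a delay in the adversary's observations suffices. If it sees every clean instance, but $\Delta$ rounds late, the optimal error is $\tilde\Theta(T\sqrt{d/\Delta})$. Up to a logarithmic factor, all our rates extend to censored feedback, where an abstention hides the label.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
The adversary sees & Optimal total error & Reference\\
\hline
nothing (oblivious) & $\Theta(\sqrt{dT})$ & \cite{BEGNY26}\\
labels and responses & $\Theta(\sqrt{dT\log(eT/d)})$ & Corollary~\ref{cor:rate}\\
\quad and a $1-\kappa$ share of clean data & $\Theta(\min\{T,\frac1\kappa\sqrt{dT\log(e+\kappa^2T/d)}\})$ & Corollary~\ref{cor:rate}\\
\quad and all clean data, $\Delta$ rounds late & $\tilde\Theta(T\sqrt{d/\Delta})$ & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
\hline
\end{tabular}
\caption{Worst-case rates over classes of VC dimension $d$, for unknown $\mu$ and $2\le d\le\Delta\le T$.}
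\label{tab}
\end{table}

\paragraph{Related techniques.}
Potential functions and leave-one-out arguments are standard in this model \cite{GHMS23,EG26,BEGNY26}. Running ERM on flipped labels to detect unreliable predictions comes from the transductive algorithm of \cite{GKKM20}. To handle adaptivity we use the leave-one-out KL stability of Feldman and Steinke \cite{FS18}, and Blanc's discovery that subsampling provides it \cite{Bla23}. Our attack uses the scores of Tardos \cite{Tar08} interactively, as in lower bounds for adaptive data analysis \cite{HU14,SU15}. It builds on the tree classes of \cite{EG26,YB26}. Making a learner homogeneous by a Ramsey argument is a method used for private learning in \cite{ALMM19}.

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the model and Section~\ref{sec:main} states the results. Section~\ref{sec:upper} analyzes the algorithm, Section~\ref{sec:lower} describes the attack, and Section~\ref{sec:censored} treats censored feedback. Section~\ref{sec:conclusion} concludes. The appendices contain all proofs.

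\section{Preliminaries}\label{sec:prelim}

\paragraph{Abstention learning setup.}
Let $\F\subseteq\{0,1\}^\X$. The adversary chooses a distribution $\mu$ on $\X$ and a target $f^\star\in\F$, both unknown to the learner. Round $t\in[T]$ has three steps.
\begin{enumerate}
\item The adversary chooses $c_t\in\{0,1\}$. If $c_t=1$, it injects an instance $x_t$ of its choice. If $c_t=0$, the round is \emph{clean} and $x_t$ is a fresh draw from $\mu$.
\item The learner sees $x_t$ and outputs $\hat y_t\in\{0,1,\bot\}$, where $\bot$ means abstention.
\item The learner sees $y_t=f^\star(x_t)$.
\end{enumerate}
The misclassification and abstention errors are
\[
\Mis=\sum_{t=1}^T\1[\hat y_t=1-y_t],\qquad \Abs=\sum_{t=1}^T\1[c_t=0,\ \hat y_t=\bot].
\]
Their sum is the \emph{total error}, which is at most $T$.

\paragraph{What the adversary sees.}
Two parameters describe the adversary's view.

\begin{definition}[$(\kappa,\Delta)$-adversary]
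Let $\kappa\in[0,1]$ and $\Delta\in[T]$. Each clean round is \emph{hidden} with probability $\kappa$, according to a fresh coin. At the end of round $t$, the adversary sees $y_t$ and $\hat y_t$, and it sees $x_t$ unless the round is hidden. The instance of a hidden round $t$ is shown to it at the end of round $t+\Delta-1$. Its choices may depend on everything it has seen, and on $\mu$, $f^\star$ and the learner's algorithm.
\end{definition}

The learner's coins are private, and the learner is not told which rounds are clean or hidden. If $\Delta=T$, hidden instances are never available to the adversary. If $\kappa=0$ or $\Delta=1$, we recover the adaptive adversary of \cite{YB26}. Oblivious adversaries are included for all parameter values.

\paragraph{Further notation.}
The VC dimension of $\F$ is the largest size of a set on which $\F$ realizes all labelings. For $V\subseteq\F$, let $V^{x\to y}=\{f\in V:f(x)=y\}$. We write $S\sim_pP$ if $S$ contains each element of $P$ independently with probability $p$, and $P\setminus j$ for $P\setminus\{j\}$. We write $\mu(g)=\int g\,d\mu$. Logarithms are natural, and $\lesssim$ hides universal constants. All quantities are assumed measurable.

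\section{Main Results}\label{sec:main}

The rates depend on the parameters through
\[
u=\kappa\sqrt{\Delta/d}\qquad\text{and}\qquad \omega(u)=\min\Big\{1,\frac{\sqrt{\log(e+u)}}{u}\Big\},\quad\omega(0)=1.
\]
We begin with the guarantee for \flip, which is defined in Section~\ref{sec:overview}.

\begin{theorem}\label{thm:upper}
Let $\F$ have VC dimension at most $d$, let $1\le d\le\Delta\le T$, and let $\kappa\in(0,1]$. For $0<p\le\frac14(d/\Delta)^{1/4}$, the algorithm \flip\ with parameter $p$ satisfies, against every $(\kappa,\Delta)$-adversary,
\[
\E[\Mis]\le2pT,\qquad
\E[\Abs]\lesssim\frac T\kappa\left(\frac d{p\Delta}\log\Big(e+\frac{\kappa p\Delta}d\Big)+p\right).
\]
For $p=\frac18\sqrt{d\log(e+u)/\Delta}$, its expected total error is $O(T\omega(u))$.
\end{theorem}

Knowledge of $\kappa$ matters little. The choice $p=\frac14\sqrt{d/\Delta}$ gives total error $O(T\log(e+u)/u)$ for all $\kappa$ at once. The theorem also survives if the adversary learns $\log_2(d/p)$ bits of its choice about each hidden instance (Remark~\ref{rem:bits}).

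The matching lower bound applies even to learners that err on a constant fraction of the rounds.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. For every $d\ge2$ there is a class of VC dimension at most $d$, on a countable domain, such that for all $d\le\Delta\le T$, all $\kappa\in[0,1]$ and every learner, some $(\kappa,\Delta)$-adversary forces $\E[\Mis]\ge T/40$ or
\[
\E[\Abs]\ge
\begin{cases}
c\,T\,\omega(u)&\text{if }\Delta=T,\\[2pt]
c\,T\min\big\{1,\frac1{u\log(eT/\Delta)}\big\}&\text{if }\Delta<T.
\end{cases}
\]
\end{theorem}

Since $\log(e+u)$ and $\log(e+u^2)$ agree up to constants, the two theorems give the exact rate.

\begin{corollary}\label{cor:rate}
Let $2\le d\le T$ and $\kappa\in[0,1]$. In the worst case over classes of VC dimension at most $d$, the minimax expected total error against $(\kappa,T)$-adversaries is
\[
\Theta\Big(\min\Big\{T,\ \kappa^{-1}\sqrt{dT\log(e+\kappa^2T/d)}\Big\}\Big).
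\]
It is $o(T)$ if and only if $\kappa\sqrt{T/d}\to\infty$.
\end{corollary}

Even at $\kappa=1$, adaptivity changes the tradeoff between the two errors. Against oblivious adversaries, $O(T^\alpha)$ mistakes allow $O(dT^{1-\alpha})$ abstentions for every $\alpha\in[0,1)$ \cite{BEGNY26}. Theorem~\ref{thm:upper} recovers this tradeoff, up to a logarithm, while $T^\alpha\le\sqrt{dT}$. Theorem~\ref{thm:lower} shows that it stops there: an adversary who sees only the responses forces $\Omega(\sqrt{dT\log(eT/d)})$ abstentions from any learner with $o(T)$ mistakes.

\subsection{Overview of the algorithmic approach}\label{sec:overview}

The learner splits past rounds at random into two halves. One half constrains a version space $V$. The other half forms a \emph{pool} $P$. For a set $S$ of past rounds, let
\[
W(V,S)=\max_{f\in V}\ |\{j\in S:f(x_j)\ne y_j\}|,\qquad W(\emptyset,S)=-\infty.
\]
On each round, the learner draws a small fresh sample $S$ of the pool and considers the functions in $V$ that make the \emph{most} errors on $S$. It predicts if they all agree on $x_t$, and abstains otherwise.

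\begin{algorithm}[ht]
\caption{\flip}\label{alg}
\DontPrintSemicolon
\KwIn{sampling rate $p\in(0,1/4]$}
Set $V_1=\F$ and $P_1=\emptyset$\;
\For{$t=1,\dots,T$}{
Observe $x_t$, draw $S\sim_pP_t$, and compute $m_y=W(V_t^{x_t\to y},S)$ for $y\in\{0,1\}$\;
The \emph{vote} is $\bot$ if $m_0=m_1$, and otherwise the label $y$ with the larger $m_y$\;
With probability $1-p$ output the vote, and otherwise a uniform element of $\{0,1,\bot\}$\;
Observe $y_t$ and toss a fair coin\;
\lIf{heads}{$V_{t+1}=V_t^{x_t\to y_t}$ and $P_{t+1}=P_t$}
\lElse{$V_{t+1}=V_t$ and $P_{t+1}=P_t\cup\{t\}$}
}
\end{algorithm}

Each $m_y$ takes one ERM call over $\F$. The dataset contains $(x_j,1-y_j)$ for $j\in S$, together with $|S|+1$ copies of $(x_t,y)$ and of each constraint defining $V_t$.

A wrong vote refutes all the maximizers at once, and this bounds the mistakes. The abstentions are harder to bound, because adaptive injections destroy the exchangeability of the clean instances. Subsampling restores enough of it. Each response reveals only $O(p)$ information about the pool, so most hidden instances in the pool continue to behave like fresh test points.

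\section{Abstention learning with a subsampled pool}\label{sec:upper}

\paragraph{Misclassification error.}
The potential $\E_{S\sim_pP_t}W(V_t,S)$ grows by at most $p$ per round and pays for the wrong votes. This part needs no assumption on the adversary's view.

\begin{lemma}\label{lem:mistakes}
\flip\ satisfies $\E[\Mis]\le2pT$.
\end{lemma}

\paragraph{A leave-one-out bound.}
Define
\begin{equation}\label{eq:beta}
\beta(V,P,x)=\Pb_{S\sim_pP}\big[\text{some $f\in V$ attaining $W(V,S)$ has }f(x)\ne f^\star(x)\big].
\end{equation}
This bounds the probability that the vote is $\bot$. A \emph{block} is a fixed set of at most $\Delta$ consecutive rounds. Given a block, let $\tau_1<\tau_2<\cdots$ be its clean rounds, with $\tau_n=\infty$ if there are fewer than $n$. When $\tau_n<\infty$, let $K_n=\{\tau_1,\dots,\tau_{n-1}\}\cap P_{\tau_n}$.

\begin{lemma}\label{lem:loo}
Under the assumptions of Theorem~\ref{thm:upper}, for every block and every $n$, the following holds with $D=6d$:
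\begin{equation}\label{eq:loo}
\E\Big[\1[\tau_n<\infty]\sum_{j\in K_n}\beta(V_{\tau_n},P_{\tau_n}\setminus j,x_j)\Big]\le\frac Dp.
\end{equation}
\end{lemma}

\paragraph{Stability.}
The next lemma is a version of Blanc's stability bound for subsampling \cite{Bla23}. The random outputs in Algorithm~\ref{alg} keep the divergences finite.

\begin{lemma}\label{lem:stable}
Let $P$ be finite, $0<p\le1/4$, $S\sim_pP$ and $v:2^P\to\{0,1,\bot\}$. Let $\pi$ be the law of a symbol that equals $v(S)$ with probability $1-p$ and is uniform otherwise. Define $\pi^{-j}$ in the same way from $v(S\setminus j)$. Then $\sum_{j\in P}\KL(\pi\|\pi^{-j})\le16p$.
\end{lemma}

\paragraph{From leave-one-out error to abstention error.}
We state the main step in a form that also covers censored feedback. A \emph{pool learner} has a state $(V_t,P_t)$. It draws $\hat y_t$ from a law $\pi_{V_t,P_t,x_t}$ that depends only on $V_t$, the examples indexed by $P_t$, and $x_t$. It then tosses a fair coin. On tails it adds $t$ to the pool and keeps $V_t$. On heads it keeps the pool and updates $V_t$ as a function of $(x_t,y_t,\hat y_t)$.

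\begin{proposition}\label{prop:transfer}
Consider a pool learner facing a $(\kappa,\Delta)$-adversary with $\kappa>0$. Let $0<p\le1/4$, $\gamma\ge p$ and $D\ge1$. Let $\beta(V,P,x)\in[0,1]$ be a function of $V$, the examples indexed by $P$, and $x$. Suppose that \eqref{eq:loo} holds for every block and every $n$, and that for all $V,P,x$,
\begin{equation}\label{eq:stable}
\beta(V,P,x)\le\beta(V,P\setminus j,x)+p\quad(j\in P),\qquad
\sum_{j\in P}\KL(\pi_{V,P,x}\|\pi_{V,P\setminus j,x})\le\gamma.
\end{equation}
Then
\[
\E\sum_{t:\,c_t=0}\beta(V_t,P_t,x_t)\lesssim\frac T\kappa\left(\frac D{p\Delta}\log\Big(e+\frac{\kappa p\Delta}D\Big)+\gamma\right).
\]
\end{proposition}

A hidden instance leaks in two ways. Later responses depend on it, and stability controls this. But its own label and response are also public. They can reveal a constant amount of information about \emph{every} instance, so a bound through the total information would be vacuous. We treat this second leak separately. It tilts the conditional law of each hidden instance, but the tilts are martingale differences in $L^2(\mu)$. Their average is therefore small against all test functions at once, including one that the adversary chooses afterwards.

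\section{The tracing attack}\label{sec:lower}

Our adversary injects points that have random labels but look like fresh clean instances. To build one, it must know which clean instances the learner has received. It finds the hidden ones by probing the learner. Throughout this section, $k=\lfloor d/2\rfloor$ and $J\in[T]$.

\paragraph{The template.}
The set of \emph{names} is $[k]\times[J]\times[20T]$. The first coordinate of a name is its \emph{component} and the second is its \emph{level}. Each component has a tree of \emph{nodes}. Writing $B_0$ for the set of names in the component, a node is a sequence
\[
w=((a_1,B_1),\dots,(a_s,B_s)),\qquad a_i\in B_{i-1},\quad B_i\subseteq B_{i-1}\setminus\{a_i\}.
\]
The empty sequence is the root, and the ancestors of a node are its prefixes. We put $B(w)=B_s$. If $s\ge1$, then $w$ has name $a_s$, and its parent is denoted $w^-$.

The \emph{template} $\mathbf T$ has four kinds of elements: the nodes; a \emph{twin} $\bar w$ of each non-root node $w$, with the same name, set $B$ and parent; a \emph{clean point} $z_a$ with name $a$, for each name $a$; and one \emph{dummy}. Roots and the dummy have no name. The target will equal $1$ exactly on the nodes.

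Fix a linear order on $\mathbf T$ in which unnamed elements come first, the others are sorted by name, and $z_a$ is first among the elements named $a$. Equip $\mathbf T$ with a binary function $g$, and a binary function $h_v$ for each node $v$:
\begin{align*}
g(w,x)&=\begin{cases}w^-&\text{if $w$ is a non-root node or a twin, and $x$ has a name in $B(w)$},\\ w&\text{otherwise},\end{cases}\\
h_v(w,x)&=\begin{cases}v&\text{if $w,x$ are nodes of one tree and neither is an ancestor of the other},\\ w&\text{otherwise}.\end{cases}
\end{align*}
A \emph{structure} is a finite linearly ordered set with functions bearing these symbols. A \emph{substructure} is a subset closed under the functions. An \emph{embedding} is an order-preserving injection that commutes with the functions.

\paragraph{The hard class.}
For a structure $\mathbf C$, let $\F_{\mathbf C}$ consist of the indicators of the sets $\phi(\text{nodes})$, over all embeddings $\phi:\mathbf T\to\mathbf C$. We describe a learner by the conditional laws of $\hat y_t$ given $(x_{\le t},y_{<t},\hat y_{<t})$, defined arbitrarily on impossible histories.

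A learner is \emph{invariant on $\phi$} if the following holds for every isomorphism $\iota$ between substructures of $\mathbf T$, and all $w_1,\dots,w_t$ in its domain with $t\le T$. For any fixed earlier labels and outputs, the law of $\hat y_t$ is the same on the instances $\phi(w_1),\dots,\phi(w_t)$ as on $\phi(\iota w_1),\dots,\phi(\iota w_t)$.

\begin{lemma}\label{lem:class}
Every class $\F_{\mathbf C}$ has VC dimension at most $2k$. For every finite set $\mathcal Q$ of laws on $\{0,1,\bot\}$, there is a structure $\mathbf C$ such that every learner on $\mathbf C$ with conditional laws in $\mathcal Q$ is invariant on some embedding of $\mathbf T$.
\end{lemma}

We now fix such a learner and embedding, and identify $\mathbf T$ with its image.

\paragraph{Fingerprints.}
Let $m\ge1$ and $\delta=1/(4m)$. A \emph{fingerprint} on a finite set $L$ is drawn as follows. Take $\alpha$ uniform on $[\arcsin\sqrt\delta,\ \pi/2-\arcsin\sqrt\delta]$, put $\rho=\sin^2\alpha$, and draw $B\sim_\rho L$. For $b\in L$, put
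\[
\xi_b=\frac{\1[b\in B]-\rho}{\sqrt{\rho(1-\rho)}}.
\]
Given $\rho$, the $\xi_b$ are independent with mean $0$ and variance $1$. Also $|\xi_b|\le2\sqrt m$. We use the following form of the standard fingerprinting inequality \cite{Tar08,SU15}.

\begin{lemma}\label{lem:finger}
There is $c_\delta\in(0,\pi]$ such that, for every $U\subseteq L$ and every $F:2^L\to[0,1]$ that depends on $B$ only through $B\cap U$,
\[
F(L)-F(\emptyset)\le2\delta|U|+c_\delta\,\E\Big[F(B)\sum_{b\in U}\xi_b\Big].
\]
\end{lemma}

\paragraph{The attack.}
The attack runs in \emph{epochs} of $n\ge k$ rounds, and injects the dummy on any leftover rounds. Each epoch has a level $j\in[J]$, and these levels are non-decreasing. Let $m=n/k$, fix $\theta\ge2\sqrt m$, and set
\[
\eta=\min\Big\{4^{-J},\frac1{400\kappa\theta}\Big\},\qquad q_j=\frac{4^{j-J}}3,\qquad\varepsilon_j=4^{J-j}\eta.
\]
The distribution $\mu$ spreads mass $\varepsilon_j$ uniformly over the clean points of level $j$, and puts the rest on the dummy. This is possible because $\sum_j\varepsilon_j\le1/3$.

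The adversary keeps a set of \emph{live} names, initially all of them, and a score for each name. At the start of an epoch of level $j$, it resets all scores to zero and kills all names of level below $j$.

On each round of the epoch, it draws a uniform name $a$ of level $j$. If $a$ is live, let $L$ be the set of other live names in its component. Let $v$ be the last node shown in that component, or the root if none has been shown. For $B\subseteq L$, let $w_B$ be the node $v$ extended by $(a,B)$. Independently of $a$, the adversary chooses one of four moves.
\begin{itemize}
\item With probability $q_j$, the round is clean.
\item With probability $1/3$, it makes a \emph{challenge}: it shows $w_L$ or $\bar w_L$, with equal probabilities.
\item With probability $1/3$, it makes a \emph{probe}: it draws a fingerprint on $L$, shows $\bar w_B$, and adds $\1[\hat y_t=\bot]\,\xi_b$ to the score of each $b\in L$.
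\item Otherwise it shows the dummy.
\end{itemize}
If $a$ is not live, the dummy replaces the challenge or probe. After the round, the adversary kills the name of every instance that it has injected or seen. It also kills each name of level $i\ge j$ whose score exceeds $2^{i-j}\theta$ in absolute value. The live names of a component always lie in $B(v)$, so $w_B$ is a valid node.

A name has \emph{appeared} if an earlier instance bears it. A live name is \emph{fresh} if it has not appeared, and \emph{untraced} if it has. Untraced names come only from hidden clean rounds whose instances the adversary has not yet seen.

\begin{lemma}\label{lem:same}
Fix the history before a round and a live name $a$. Let $U$ be the set of untraced names in $L$. The learner's output has the same law on $w_B$ and on $\bar w_B$, and this law depends on $B$ only through $B\cap U$. If $a$ is fresh, the law on $z_a$ equals the law on $w_\emptyset$.
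\end{lemma}

The learner wants to abstain at $B=L$ and to predict at $B=\emptyset$. By Lemma~\ref{lem:finger}, doing so raises the scores of untraced names, and these scores are bounded. In an epoch of level $j$, give a name of level $i$ the \emph{weight} $2^{i-j}$.

\begin{lemma}\label{lem:epoch}
Suppose that in a given epoch
\begin{enumerate}
\item[(i)] on every round, the name $a$ is fresh with probability at least $0.9$, and
\item[(ii)] the names that are untraced on some round of the epoch have expected total weight at most $\kappa\eta n$.
\end{enumerate}
Then the expected numbers $M$ of mistakes and $A$ of clean abstentions in the epoch satisfy $6M+3A/\eta\ge0.8n$.
\end{lemma}

A single level gives Theorem~\ref{thm:lower} up to logarithms. The factor $\sqrt{\log(e+u)}$ comes from running one epoch on each of $J\asymp\log(e+u)$ levels.

\section{Censored sequential learning with abstentions}\label{sec:censored}

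In the censored model of \cite{GHMS23,YB26}, the learner sees $y_t$ only if $\hat y_t\ne\bot$. Labels in the pool may then be missing, so we replace $W$ by a count that needs none:
\[
\Pi(V,S)=|\{(f(x_j))_{j\in S}:f\in V\}|.
\]
Given $S$, the vote is $\bot$ if $\Pi(V_t^{x_t\to y},S)>\frac34\Pi(V_t,S)$ for both labels $y$. Otherwise it is the label with the larger count.

The learner draws $r=\lceil18\log(1/p)\rceil$ independent sets $S\sim_pP_t$. It replaces each of the $r$ votes, independently with probability $p$, by a uniform symbol, and outputs the most frequent symbol. All ties are broken by a fixed rule. It then tosses a fair coin. On tails, $t$ joins the pool. On heads, it restricts $V_t$ to $V_t^{x_t\to y_t}$ if it saw the label.

\begin{theorem}\label{thm:censored}
Let $\F$ have VC dimension at most $d$, let $1\le d\le\Delta\le T$, and let $\kappa\in(0,1]$. In the censored model, this learner with $p=\frac14\sqrt{d/\Delta}$ has expected total error $O(T\log(e\Delta/d)/u)$ against every $(\kappa,\Delta)$-adversary.
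\end{theorem}

Theorem~\ref{thm:lower} also applies to censored learners, so this rate is tight up to logarithms. We do not claim that this variant is oracle-efficient.

\section{Conclusion}\label{sec:conclusion}

Finite VC dimension suffices for learning with abstentions against any adaptive adversary who misses a random fraction $\kappa\gg\sqrt{d/T}$ of the clean instances, and this threshold is sharp. Two ERM calls per round attain the optimal error. We leave two directions open.

\paragraph{Remaining gaps.}
For $\Delta<T$, and for censored feedback, our bounds differ by logarithmic factors. For small $\kappa$, we also do not know the optimal abstention error when the mistake budget is far below $\sqrt{dT}$.

\paragraph{Noisy labels.}
Our algorithms treat observed labels as hard constraints. It would be interesting to know whether the same rates hold in the agnostic model of \cite{Mon26}.

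\appendix

\section{Known results used in the proofs}

\begin{theorem}[\cite{Sau72,HLW94}]\label{thm:vc}
Let $H\subseteq\{0,1\}^n$ have VC dimension at most $d$, where $d\ge1$. Then $|H|\le(eN/d)^d$ for every $N\ge\max\{n,d\}$. Moreover, at most $d|H|$ unordered pairs of elements of $H$ differ in exactly one coordinate.
\end{theorem}

\begin{theorem}[Doob's inequality, and Freedman's inequality \cite{Fre75}]\label{thm:mart}
Let $(X_t)$ be a martingale with $X_0=0$, increments at most $b$ in absolute value, and sum of conditional variances at most $v$. For $\theta>0$,
\[
\Pb\big[\max_t|X_t|\ge\theta\big]\le\min\Big\{\frac v{\theta^2},\ 2\exp\Big(-\frac{\theta^2}{2v+2b\theta/3}\Big)\Big\}.
\]
\end{theorem}

\begin{theorem}[Ramsey theorem for finite models \cite{HN19}; see {\cite[Theorem 2.1]{EHN17}}]\label{thm:ramsey}
Fix a language with an order symbol and any function symbols. Consider finite structures in which the order is linear and the functions are total. For all such structures $\mathbf A,\mathbf B$ and every $r\ge1$, there is such a structure $\mathbf C$ with the following property. For every $r$-coloring of the substructures of $\mathbf C$ isomorphic to $\mathbf A$, there is a substructure isomorphic to $\mathbf B$ in which all copies of $\mathbf A$ have the same color.
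\end{theorem}

\section{Proofs of Section~\ref{sec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The mistake bound is Lemma~\ref{lem:mistakes}. \flip\ is a pool learner, and it abstains on round $t$ with conditional probability at most $\beta(V_t,P_t,x_t)+p/3$, for $\beta$ as in \eqref{eq:beta}. The first inequality in \eqref{eq:stable} holds because $j\in S$ with probability $p$. The second holds with $\gamma=16p$ by Lemma~\ref{lem:stable}. Lemma~\ref{lem:loo} gives \eqref{eq:loo} with $D=6d$. Proposition~\ref{prop:transfer} now gives the abstention bound.

Let $\ell=\log(e+u)$ and $p=\frac18\sqrt{d\ell/\Delta}$. This value is allowed, since $\ell\le2\sqrt{\Delta/d}$. We have $\log(e+\kappa p\Delta/d)=\log(e+u\sqrt\ell/8)\le2\ell$. Hence the expected total error is $O(\frac T\kappa\sqrt{d\ell/\Delta})=O(T\sqrt\ell/u)$. It is also at most $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
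We first analyze the attack against an invariant learner.

Fix a name $b$ and an epoch. Sum the increments of the score of $b$ over the rounds of the epoch on which $b$ has not yet appeared. On such a round, Lemma~\ref{lem:same} shows that the law of the response to a probe does not depend on whether $b\in B$. So the partial sums form a martingale. Its increments are at most $2\sqrt m$ in absolute value. Each has conditional variance at most $1/k$, because $a$ must lie in the component of $b$. Theorem~\ref{thm:mart} therefore applies with variance bound $m$.

Call $b$ \emph{falsely accused} if its score kills it before it appears. At most $T$ names ever appear, and each level has $20kT$ names. Hence condition (i) of Lemma~\ref{lem:epoch} holds if each name is falsely accused with probability at most $1/20$.

\emph{Case $\Delta=T$.} Let $J=1$ if $u<16$, and $J=\lfloor\log_{16}u\rfloor$ otherwise. Then $J\le\max\{1,u^2\}\le T/d$. Run $J$ epochs of length $n=\lfloor T/J\rfloor\ge k$, where epoch $j$ has level $j$. Take $\theta=6\sqrt m$. A name of level $i$ is falsely accused with probability at most
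\[
\sum_{j\le i}\frac m{4^{i-j}\theta^2}\le\frac1{27}.
\]
A name that is untraced in epoch $j$ has level at least $j$, and comes from a hidden clean round in one of the first $j$ epochs. The expected total weight of these names is at most
\[
\kappa n\Big(\sum_{i\le j}q_i\Big)\Big(\sum_{i\ge j}2^{i-j}\varepsilon_i\Big)\le\kappa n\cdot\frac43q_j\cdot2\varepsilon_j\le\kappa\eta n.
\]
So (i) and (ii) hold. Since $k\ge d/3$, we have $\kappa\theta\le6\sqrt3\,u/\sqrt J$, and hence $\eta\gtrsim\min\{4^{-J},\sqrt J/u\}$. If $u<16$, this is at least a constant. If $u\ge16$, then $4^{-J}\ge u^{-1/2}\ge\sqrt J/u$ and $J\gtrsim\log(e+u)$. In both cases $\eta\gtrsim\omega(u)$.

\emph{Case $\Delta<T$.} Let $J=1$ and run $\lfloor T/\Delta\rfloor$ epochs of length $n=\Delta$. Take $\theta=\Lambda\sqrt m$ with $\Lambda=2\log(40T/\Delta)\ge3$. In one epoch, a name is falsely accused with probability at most
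\[
2\exp\Big(-\frac{\Lambda^2}{2+4\Lambda/3}\Big)\le2e^{-\Lambda/2}=\frac\Delta{20T}.
\]
A union bound over epochs gives (i). An untraced name comes from a hidden round of the current or previous epoch. The expected number of these names is at most $2\kappa nq_1\varepsilon_1\le\kappa\eta n$, which gives (ii). Here $\eta\gtrsim\min\{1,1/(u\log(eT/\Delta))\}$.

In both cases the epochs cover at least $T/2$ rounds. Summing Lemma~\ref{lem:epoch} over them gives $6\E[\Mis]+3\E[\Abs]/\eta\ge0.4T$. Therefore
\begin{equation}\label{eq:either}
\E[\Mis]\ge T/30\qquad\text{or}\qquad\E[\Abs]\ge\eta T/15.
\end{equation}

\emph{General learners.} Every value of $\eta$ used above is at least some $\eta_T>0$ that depends only on $T$. Let $\mathcal Q_T$ be a finite net of the laws on $\{0,1,\bot\}$, of radius $\eta_T/(120T)$ in total variation. Rounding a learner's conditional laws to $\mathcal Q_T$ changes each expected error by at most $\eta_TT/120$, against any adversary.

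For each $T$ and $J\in[T]$, take the structure given by Lemma~\ref{lem:class} for $\mathcal Q_T$. Let $\X$ be the disjoint union of these structures. Let $\F$ be the union of their classes, with each function extended by zero. A shattered set lies in one structure, since it has the all-ones labeling. The obstruction in the proof of Lemma~\ref{lem:class} is a labeling that contains ones, so functions from other structures cannot realize it. Thus $\F$ has VC dimension at most $2k\le d$.

Given any learner, round it and restrict it to the relevant structure. Choose an embedding on which the rounded learner is invariant, and run the attack there. The rounded learner satisfies \eqref{eq:either}. So the original learner has $\E[\Mis]\ge T/40$ or $\E[\Abs]\ge\eta T/20$.
\end{proof}

\section{Proofs of Section~\ref{sec:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:mistakes}]
Let $\Phi_t=\E_{S\sim_pP_t}W(V_t,S)$. Then $\Phi_1=0$, and $\Phi_t\ge0$ because $f^\star\in V_t$. Condition on the past and on $x_t$, and let $b_t$ be the probability that the vote is $1-y_t$.

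Restricting $V_t$ never increases $W(V_t,S)$. For each $S$ that gives the vote $1-y_t$, we have $W(V_t^{x_t\to y_t},S)\le W(V_t,S)-1$. So on heads, $\Phi_{t+1}\le\Phi_t-b_t$. Adding one round to $S$ increases $W$ by at most one, so on tails, $\Phi_{t+1}\le\Phi_t+p$. Hence
\[
0\le\E\,\Phi_{T+1}\le\frac12\sum_{t=1}^T(p-\E\, b_t).
\]
Thus $\sum_t\E\, b_t\le pT$. The random outputs add at most $pT/3$ expected mistakes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loo}]
Fix a nonempty $V$ and a set $S$. Call $j\in S$ \emph{pivotal} if some function attaining $W(V,S\setminus j)$ errs on $x_j$. In that case $W(V,S)=W(V,S\setminus j)+1$, so \emph{every} function attaining $W(V,S)$ errs on $x_j$. One function in $V$ therefore errs on all pivotal rounds. For $K\subseteq P$, this gives
\[
p\sum_{j\in K}\beta(V,P\setminus j,x_j)=\E_{S\sim_pP}|\{j\in S\cap K:j\text{ is pivotal}\}|\le\E_{S\sim_pP}W(V,S\cap K).
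\]
It remains to show that $\E[\1[\tau_n<\infty]\,W(V_{\tau_n},S\cap K_n)]\le6d$, where $S\sim_pP_{\tau_n}$. We may assume $n\le\Delta$.

For each $i<n$, draw in advance an instance $X_i\sim\mu$, a fair coin, and a Bernoulli$(p)$ mark, all independent. If $\tau_i<\infty$, use $X_i$ and the coin on round $\tau_i$. Call $i$ \emph{sampled} if its coin is tails and its mark is one, and put $\tau_i$ in $S$ exactly when $i$ is sampled. This produces the correct joint law.

For $f\in\F$, let $E_f=\{i<n:f(X_i)\ne f^\star(X_i)\}$. Let $Y$ be the largest number of sampled indices in a set $E_f$ that contains no index with heads. If $\tau_n<\infty$ and $f\in V_{\tau_n}$, then $E_f$ contains no heads. So it suffices to bound $\E\, Y$, which does not involve the adversary.

Condition on the $X_i$. By Theorem~\ref{thm:vc}, there are at most $\Gamma=(e\Delta/d)^d$ sets $E_f$. Fix one, and list its indices that have heads or are sampled. If it has no heads and at least $s$ sampled indices, then the first $s$ listed indices are all sampled. This has probability at most $(p/(1+p))^s\le p^s$. Therefore
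\[
\E\, Y\le\sum_{s\ge1}\min\{1,\Gamma p^s\}\le\frac{\log\Gamma}{\log(1/p)}+\frac1{1-p}\le4d+\frac43\le6d,
\]
where we used $\log(1/p)\ge\frac14\log(e\Delta/d)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Fix a symbol $o$ and let $H(S)=(1-p)\1[v(S)=o]+p/3\in[p/3,1]$. The variables $\chi_j=(\1[j\in S]-p)/\sqrt{p(1-p)}$ are orthonormal, and
\[
\pi(o)-\pi^{-j}(o)=p\big(\E[H\mid j\in S]-\E[H\mid j\notin S]\big)=\sqrt{\frac p{1-p}}\ \E[H\chi_j].
\]
Bessel's inequality gives
\[
\sum_j(\pi(o)-\pi^{-j}(o))^2\le\frac p{1-p}\E[H^2]\le\frac{4p}3\pi(o).
\]
Also $\pi(o)\le\pi^{-j}(o)+p\le4\pi^{-j}(o)$. Bounding the KL divergence by the $\chi^2$ divergence, we get
\[
\sum_j\KL(\pi\|\pi^{-j})\le\sum_o\frac4{\pi(o)}\sum_j(\pi(o)-\pi^{-j}(o))^2\le16p.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Draw all of the adversary's randomness at the start, as a seed. The \emph{record} of round $t$ consists of $c_t$, $x_t$, $\hat y_t$, whether the round is hidden, and the learner's fair coin. It does not include the learner's subsamples. Let $\G_t$ be generated by the seed and the records of the first $t$ rounds. Then $c_t$, $V_t$ and $P_t$ are $\G_{t-1}$-measurable.

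Fix a block, and put $\beta_n(x)=\1[\tau_n<\infty]\,\beta(V_{\tau_n},P_{\tau_n},x)$. Since $x_{\tau_n}$ is a fresh draw, the block contributes $\sum_{n\le\Delta}\E\,\mu(\beta_n)$ to the sum we want to bound.

Fix $n\ge2$. Let $N_t$ be the number of clean rounds of the block before $t$, and put
\[
\I=\{\lceil n/2\rceil,\dots,n-1\},\qquad\lambda=\frac{\kappa|\I|}2\ge\frac{\kappa n}6,\qquad L_n=|\{t\text{ in the block}:N_t\in\I\}|.
\]
If $\tau_n<\infty$, then $L_n\ge|\I|$.

\paragraph{Step 1: the leak on an instance's own round.}
For a clean round $t$, let $e_t$ indicate that the round is hidden and joins the pool. This variable has mean $\kappa/2$ given $(\G_{t-1},x_t,\hat y_t)$. Let $Z_t=(y_t,\hat y_t)$, which takes at most six values. Define
\[
k_t(z\mid x)=\Pb[Z_t=z\mid\G_{t-1},x_t=x],\qquad k_t(z)=\mu(k_t(z\mid\cdot)),\qquad g_t(x)=\frac{k_t(Z_t\mid x)}{k_t(Z_t)}.
\]
Then $g_t$ is the density of $x_t$ with respect to $\mu$, given $(\G_{t-1},Z_t,e_t)$. In $L^2(\mu)$ we have $\E[g_t\mid\G_{t-1}]=1$, and
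\begin{equation}\label{eq:six}
\E\big[\|g_t\|^2\mid\G_{t-1}\big]=\sum_{z:\,k_t(z)>0}\frac{\mu(k_t(z\mid\cdot)^2)}{k_t(z)}\le6.
\end{equation}
Below, terms indexed by $\tau_i=\infty$ are zero. The function
\[
G=\sum_{i\in\I:\ \tau_i<\infty}\Big(e_{\tau_i}g_{\tau_i}-\frac\kappa2\Big)
\]
is a sum of martingale differences in $L^2(\mu)$, because $\{\tau_i=t\}\in\G_{t-1}$. Hence $\E\|G\|^2\le6\lambda$.

If $\tau_n<\infty$, then $\lambda\mu(\beta_n)=\sum_{i\in\I}e_{\tau_i}\mu(g_{\tau_i}\beta_n)-\mu(G\beta_n)$. Since $0\le\beta_n\le1$,
\[
|\mu(G\beta_n)|\le\|G\|\sqrt{\mu(\beta_n)}\le\frac{\lambda\mu(\beta_n)}2+\frac{\|G\|^2}{2\lambda}.
\]
If $\tau_n=\infty$, then $\beta_n=0$. Taking expectations,
\begin{equation}\label{eq:cover}
\lambda\,\E\,\mu(\beta_n)\le2\sum_{i\in\I}\E\big[e_{\tau_i}\mu(g_{\tau_i}\beta_n)\big]+6.
\end{equation}

\paragraph{Step 2: the leak through later responses.}
Stop the interaction just before round $\tau_n$, or at the end of the block if $\tau_n=\infty$. Let $\Pb$ be the law of the seed and the stopped record. For $i\in\I$, let $\Qb_i$ be their law in a modified interaction: if $e_{\tau_i}=1$, then on rounds $t>\tau_i$ the learner draws its output from $\pi_{V_t,P_t\setminus\tau_i,x_t}$. Nothing else changes. Define
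\[
\ell_i(x)=e_{\tau_i}\1[\tau_n<\infty]\,\beta(V_{\tau_n},P_{\tau_n}\setminus\tau_i,x).
\]
This function is determined by the seed and the stopped record.

Under $\Qb_i$, condition on $\G_{\tau_i-1}$, on $Z_{\tau_i}$, and on $e_{\tau_i}=1$. The learner never uses $x_{\tau_i}$ again. The adversary cannot use it within the block, which has at most $\Delta$ rounds. So $x_{\tau_i}$ has density $g_{\tau_i}$ and is independent of the later records, and hence of $\ell_i$. It follows that
\begin{equation}\label{eq:ghost}
\E_{\Qb_i}\,\mu(g_{\tau_i}\ell_i)=\E_{\Qb_i}\,\ell_i(x_{\tau_i}).
\end{equation}

For any variable $Y\in[0,1]$, the triangle inequality in $L^2$ gives
\[
\Big|\sqrt{\E_\Pb Y}-\sqrt{\E_{\Qb_i}Y}\Big|\le\big\|\sqrt{d\Pb}-\sqrt{d\Qb_i}\big\|_2\le\sqrt{\KL(\Pb\|\Qb_i)}.
\]
Apply this to both sides of \eqref{eq:ghost} and square. We obtain
\begin{equation}\label{eq:hybrid}
\E\,\mu(g_{\tau_i}\ell_i)\le2\,\E\,\ell_i(x_{\tau_i})+8\,\KL(\Pb\|\Qb_i).
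\end{equation}

The two interactions differ only in the laws of the outputs. By the chain rule,
\[
\KL(\Pb\|\Qb_i)=\E\sum_{t}e_{\tau_i}\,\KL(\pi_{V_t,P_t,x_t}\|\pi_{V_t,P_t\setminus\tau_i,x_t}),
\]
where the sum runs over rounds of the block with $\tau_i<t<\tau_n$. Every such round has $N_t\in\I$. Summing over $i$ and using \eqref{eq:stable} gives $\sum_{i\in\I}\KL(\Pb\|\Qb_i)\le\gamma\,\E L_n$.

By \eqref{eq:loo}, $\sum_{i\in\I}\E\,\ell_i(x_{\tau_i})\le D/p$. By \eqref{eq:stable}, $e_{\tau_i}\beta_n\le\ell_i+p\1[\tau_n<\infty]$. Together with \eqref{eq:hybrid}, these bounds give
\[
\sum_{i\in\I}\E\big[e_{\tau_i}\mu(g_{\tau_i}\beta_n)\big]\le\frac{2D}p+(8\gamma+p)\,\E L_n\le\frac{2D}p+9\gamma\,\E L_n.
\]

\paragraph{Step 3: summation.}
Insert the last bound into \eqref{eq:cover}, and use $D/p\ge4$ and $\mu(\beta_n)\le1$. With $b=36D/(\kappa p)$,
\[
\E\,\mu(\beta_n)\le\min\Big\{1,\frac bn\Big\}+\frac{108\gamma}\kappa\cdot\frac{\E L_n}n.
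\]
This also holds for $n=1$, with $L_1=0$. The first terms sum to $O(b\log(e+\Delta/b))$. For the second terms, a round $t$ is counted in $L_n$ exactly when $N_t<n\le2N_t$. Hence
\[
\sum_n\frac{L_n}n\le\sum_{t\text{ in the block}}\ \sum_{N_t<n\le2N_t}\frac1n\le\Delta.
\]
Finally, $[T]$ is a union of at most $2T/\Delta$ blocks. Adding their contributions proves the proposition.
\end{proof}

\begin{remark}\label{rem:bits}
Suppose that before each round the adversary also chooses a map $s_t:\X\to[R]$, and learns $s_t(x_t)$ after the round. Include this value in $Z_t$. The only change in the proof is that $6$ becomes $6R$ in \eqref{eq:six} and \eqref{eq:cover}. So Theorem~\ref{thm:upper} holds, with other constants, whenever $R\le d/p$.
\end{remark}

\section{Proofs of Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:class}]
The set of nodes is closed under $g$ and all $h_v$. So the positive set of every function in $\F_{\mathbf C}$ is closed under the functions of $\mathbf C$.

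Among any three nodes of one tree, one is generated by the other two. If two of them, $w$ and $w'$, are incomparable in the tree, then the third node $v$ equals $h_v(w,w')$. Otherwise they form a chain $v,w,w'$ of increasing depth. The name of $w'$ lies in $B(x)$ for every proper ancestor $x$ of $w'$. So repeated application of $g(\cdot,w')$ takes $w$ to $v$.

Suppose that $2k+1$ points of $\mathbf C$ are shattered. The all-ones labeling shows that they lie in $\phi(\text{nodes})$ for a single embedding $\phi$. Three of them come from the same tree, so one of these three is generated by the other two in $\mathbf C$. No function in $\F_{\mathbf C}$ labels those two by $1$ and the third by $0$. This is a contradiction.

For the second claim, let $\mathbf A_1,\dots,\mathbf A_s$ be the substructures of $\mathbf T$. A \emph{table} for $\mathbf A_i$ assigns a law in $\mathcal Q$ to each history $(x_{\le t},y_{<t},\hat y_{<t})$ with $t\le T$ and instances in $\mathbf A_i$. There are finitely many tables, say $r_i$. Put $\mathbf C_0=\mathbf T$. Obtain $\mathbf C_i$ from Theorem~\ref{thm:ramsey} with $\mathbf A=\mathbf A_i$, $\mathbf B=\mathbf C_{i-1}$ and $r=r_i$. Let $\mathbf C=\mathbf C_s$.

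A copy of $\mathbf A_i$ in $\mathbf C$ has a unique isomorphism with $\mathbf A_i$, since both are linearly ordered. A learner therefore colors each copy by a table. Pass successively to copies of $\mathbf C_{s-1},\dots,\mathbf C_0$ that are monochromatic for $\mathbf A_s,\dots,\mathbf A_1$. In the resulting copy of $\mathbf T$, isomorphic substructures have the same table. This is invariance.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finger}]
Let $\psi(\rho)=\E_{B\sim_\rho L}F(B)$. Differentiating the product measure on $U$ gives
\[
\psi'(\rho)=\frac1{\sqrt{\rho(1-\rho)}}\,\E\Big[F(B)\sum_{b\in U}\xi_b\,\Big|\,\rho\Big].
\]
We have $d\rho/d\alpha=2\sqrt{\rho(1-\rho)}$. Integrating over $\alpha$ gives
\[
\psi(1-\delta)-\psi(\delta)=c_\delta\,\E\Big[F(B)\sum_{b\in U}\xi_b\Big],\qquad c_\delta=\pi-4\arcsin\sqrt\delta.
\]
By a union bound over $U$, both $|\psi(\delta)-F(\emptyset)|$ and $|\psi(1-\delta)-F(L)|$ are at most $\delta|U|$.
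\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:same}]
Let $X$ consist of the roots and all earlier instances. Let $w$ be $w_B$ or $\bar w_B$. Then $w\notin X$, because the names of injected points are killed. In $X\cup\{w\}$, the nodes of each tree form a chain, and the parent of every non-root node or twin lies in $X$. So $X\cup\{w\}$ is a substructure, on which every function other than $g$ returns its first argument.

For $x\in X$, the value $g(x,w)$ depends on $w$ only through its name $a$. The value $g(w,x)$ is the parent $v$ if $x$ has a name in $B\cap U$, and is $w$ otherwise. Also $g(w,w)=w$. The only element of $X$ that can have name $a$ is $z_a$, so $a$ determines the position of $w$ in the order.

Hence $a$ and $B\cap U$ determine $X\cup\{w\}$ up to an isomorphism fixing $X$ pointwise. If $a$ is fresh, then $z_a\notin X$, and $X\cup\{z_a\}$ has the same description with $B=\emptyset$. Invariance gives the lemma.
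\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Let $j$ be the level of the epoch. On round $t$, when $a$ is live, let $F_t(B)$ be the probability that the learner abstains on $w_B$, given the past and $a$. Let $U_t$ be the set of untraced names in $L$, with $U_t=\emptyset$ if $a$ is not live. All sums over $t$ run over the epoch.

With probability $q_j\varepsilon_j=\eta/3$, round $t$ is clean and $x_t$ is a uniform clean point of level $j$. A challenge has a uniform label, which by Lemma~\ref{lem:same} is independent of the response. The same lemma therefore gives
\[
A\ge\frac\eta3\sum_t\E\big[\1[a\text{ fresh}]\,F_t(\emptyset)\big],\qquad
M\ge\frac16\sum_t\E\big[\1[a\text{ live}]\,(1-F_t(L))\big].
\]
Fresh names are live, so
\[
\1[a\text{ fresh}]\le\1[a\text{ fresh}]F_t(\emptyset)+\1[a\text{ live}](1-F_t(L))+\1[a\text{ live}](F_t(L)-F_t(\emptyset)).
\]
Sum over $t$, take expectations, and use (i):
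\begin{equation}\label{eq:gap}
0.9n\le\frac{3A}\eta+6M+\Sigma,\qquad\Sigma=\sum_t\E\big[\1[a\text{ live}](F_t(L)-F_t(\emptyset))\big].
\end{equation}

A probe has probability $1/3$. Lemmas~\ref{lem:finger} and~\ref{lem:same} then give
\[
\Sigma\le2\delta\sum_t\E|U_t|+3c_\delta\,\E\sum_{t\text{ a probe}}\ \sum_{b\in U_t}\1[\hat y_t=\bot]\,\xi_{t,b},
\]
where $\xi_{t,b}$ comes from the fingerprint of round $t$.

Let $H=\kappa\eta n$. Live names have weight at least one, and the component of $a$ is uniform and independent of the past. By (ii), $\E|U_t|\le H/k$. So the first term is at most $2\delta mH=H/2$.

For the second term, fix a name $b$ of level $i\ge j$. Its score never exceeds $2^{i-j}\theta+2\sqrt m\le2\cdot2^{i-j}\theta$ in absolute value. The rounds on which $b$ is untraced form an interval. Its contribution to the double sum is the change in its score over that interval, which is at most $4\theta\,2^{i-j}$. By (ii), the double sum has expectation at most $4\theta H$. Since $\theta\ge2$ and $\kappa\theta\eta\le1/400$,
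\[
\Sigma\le H/2+12\pi\theta H\le38\,\theta\kappa\eta n\le0.1n.
\]
Substituting this into \eqref{eq:gap} proves the lemma.
\end{proof}

\section{Proofs of Section~\ref{sec:censored}}

\begin{proof}[Proof of Theorem~\ref{thm:censored}]
\emph{Misclassification error.} Let $\Phi_t=\E_{S\sim_pP_t}\log\Pi(V_t,S)$. Then $\Phi_1=0$ and $\Phi_t\ge0$. On tails, $\Phi$ grows by at most $p\log2$. On heads it does not grow.

Given the past and $x_t$, let $b_t$ be the probability that one vote equals $1-y_t$ before the random replacement. A mistake requires at least $r/3$ of the $r$ symbols to equal $1-y_t$. If $b_t\le1/12$, each symbol does so with probability at most $1/6$. By Hoeffding's inequality, a mistake then has probability at most $e^{-r/18}\le p$.

Suppose that $b_t>1/12$. Each set $S$ that votes $1-y_t$ has $\Pi(V_t^{x_t\to y_t},S)\le\frac34\Pi(V_t,S)$. A mistake reveals the label, so a mistake followed by heads decreases $\Phi$ by at least $\frac1{12}\log\frac43$. The coin is independent of the mistake. The expected number of mistakes on such rounds is therefore at most $12pT\log2/\log\frac43\le29pT$. In total, $\E[\Mis]\le30pT$.

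\emph{Abstention error.} The learner is a pool learner. Let $\beta(V,P,x)$ be the probability that one vote is $\bot$ before the replacement. By Markov's inequality, the learner abstains with conditional probability at most $3\beta(V_t,P_t,x_t)+p$. The first inequality in \eqref{eq:stable} holds as before. The second holds with $\gamma=16pr$, by Lemma~\ref{lem:stable}, additivity of the KL divergence over independent symbols, and data processing.

To check \eqref{eq:loo}, fix a nonempty $V$ and a set $S$. Call $j\in S$ pivotal if the set $S\setminus j$ votes $\bot$ on $x_j$. In that case
\[
\Pi(V,S)=\sum_{y\in\{0,1\}}\Pi(V^{x_j\to y},S\setminus j)>\frac32\,\Pi(V,S\setminus j).
\]
The number of pairs of labelings of $S$ by $V$ that differ only at $j$ is $\Pi(V,S)-\Pi(V,S\setminus j)$, which exceeds $\Pi(V,S)/3$. By Theorem~\ref{thm:vc}, at most $3d$ elements of $S$ are pivotal. Averaging over $S\sim_pP$ gives $p\sum_{j\in P}\beta(V,P\setminus j,x_j)\le3d$. So \eqref{eq:loo} holds with $D=3d$.

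Proposition~\ref{prop:transfer} now gives
\[
\E[\Abs]\lesssim\frac T\kappa\left(\frac d{p\Delta}\log\Big(e+\frac{\kappa p\Delta}d\Big)+p\log\frac1p\right).
\]
For $p=\frac14\sqrt{d/\Delta}$, both expected errors are $O(T\log(e\Delta/d)/u)$.
\end{proof}

\end{document}
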